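\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\begin{document}

\title{Linear Programming Lower Bounds for\\ Perfect Fair-Triangle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em perfect fair-triangle packing} (PFTP), the $3n$ red and blue vertices of an edge-weighted complete graph
must be split into $n$ triangles, each containing both colors, of maximum total weight.
Gong, Chen and Mumey introduced the problem and gave a $(\frac{16}{47}-\epsilon)$-approximation algorithm.
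We bound how far linear programming can improve this ratio.
We consider arbitrary linear relaxations, with any number of auxiliary variables, whose feasible region does not depend on the weights.

One such relaxation with $O(n^3)$ inequalities has ratio $\frac38$.
Our main result is that, for a constant $\delta>0$ and all large $n$, no relaxation with at most $2^{n^\delta}$ inequalities has ratio $0.956$.
When one third of the vertices are red, none has ratio $0.953$.
These bounds use no complexity assumption and hold for weights in $\{0,1\}$.
They rest on a lifting theorem for packing problems, which turns a gap for local relaxations into a gap for all small relaxations.
In the same model, we obtain the bounds $0.956$ for maximum-weight triangle packing and $0.92$ for weighted $3$-set packing.
\\\\
\textbf{Keywords: } Triangle packing; fairness; extended formulations; integrality gaps; lifting theorems
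\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Model and motivation}

Let $G=(V,E)$ be a complete graph on $3n$ vertices with nonnegative edge weights.
Suppose that $r$ vertices are red and the others are blue, where $n\le r\le\frac32n$.
A triangle is {\em fair} if both colors occur on it.
The {\em perfect fair-triangle packing} problem (PFTP) of Gong, Chen and Mumey~\cite{GCM26}
is to cover $V$ by $n$ disjoint fair triangles whose edges weigh as much as possible.
Dropping the colors gives {\em maximum-weight triangle packing} (MWTP).

Gong {\em et al.}\ proved that PFTP is NP-hard, and obtained the approximation ratios $\frac13$ and $\frac{16}{47}-\epsilon$.
Their hardness proof concerns exact solutions, so it puts no limit on the ratio.
Their algorithms are assembled from maximum-weight matchings and factors.
A natural way to do better is to combine these structures in one linear program, and then to strengthen it by valid inequalities and auxiliary variables.
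For matchings this strategy succeeds completely: for every fixed $\epsilon>0$, a linear program of polynomial size has ratio $1-\epsilon$.
We show that for PFTP it stops at a constant below $1$, however the inequalities and variables are chosen.

\subsection{Related work}

\noindent{\bf Triangle packing and $3$-set packing: }
In {\em weighted $3$-set packing} (W$3$SP), we are given weighted triples and seek disjoint ones of maximum weight.
Wang, Yu and Yu~\cite{WYY26} recently gave a $(\frac23-\epsilon)$-approximation algorithm.
It applies to MWTP and, by a reduction in~\cite{GCM26}, to PFTP with $r=n$.
On the negative side, $3$-dimensional matching admits no ratio above $\frac{94}{95}$ unless P${}={}$NP~\cite{CC06},
and unweighted triangle packing admits none above $\frac{75}{76}$ unless RP${}={}$NP~\cite{ABB09}.
These constants do not carry over unchanged to PFTP, where a triangle that lacks one of its three edges still earns the other two.

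\medskip
\noindent{\bf Lower bounds for hierarchies: }
Chan and Lau~\cite{CL12} proved a Sherali--Adams gap of $k-2$ for $k$-uniform hypergraph matching, which gives nothing for $k=3$.
Fernandez de la Vega and Kenyon-Mathieu~\cite{FK07}, and Charikar, Makarychev and Makarychev~\cite{CMM09},
showed that sparse random graphs look almost bipartite to this hierarchy.
Our Lemma~\ref{lem:local} is a version of the construction in~\cite{CMM09}.

\medskip
\noindent{\bf Lower bounds for all linear programs: }
Yannakakis~\cite{Yan91} related the size of a linear program to nonnegative matrix factorizations.
Exact formulations need superpolynomial size for $3$-dimensional matching~\cite{AT15} and exponential size for matching~\cite{Rot17}.
For ratio $1-\epsilon$ with $\epsilon$ fixed, matching needs size $n^{\Omega(1/\epsilon)}$~\cite{Sin18}, which is polynomial.
For constraint satisfaction problems, Chan, Lee, Raghavendra and Steurer~\cite{CLRS16} and Kothari, Meka and Raghavendra~\cite{KMR17}
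proved that Sherali--Adams gaps {\em lift} to all small linear programs.
Reductions extend these bounds to other problems, such as vertex cover~\cite{BPZ15,BFPS15}.
We know of no earlier superpolynomial bound at a constant ratio for PFTP, MWTP or W$3$SP.

\medskip
\noindent{\bf Why packing needs another lifting theorem: }
The proofs in~\cite{CLRS16,KMR17} hide a small instance at a random place in a large set of variables.
An independently chosen assignment of the large set then induces a random assignment of the small one.
A packing behaves differently.
It uses only two edges at each vertex, so an independently chosen packing almost surely misses every edge of the hidden instance.

\subsection{Our results and approaches}

An {\em LP relaxation} (Definition~\ref{def:lp}) may depend on $V$ and its coloring, but the weights enter only through the objective function.
Its {\em size} is its number of inequalities.
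It has {\em ratio} $\alpha$ if the true optimum is always at least $\alpha$ times the LP optimum.
A relaxation of size $O(n^3)$ has ratio $\frac38>\frac{16}{47}$ for PFTP (Theorem~\ref{thm:upper}).
Our main contributions are the following, where $\delta>0$ is an absolute constant and $|V|$ is sufficiently large.
\begin{itemize}
\item[1.] No LP relaxation of PFTP of size at most $2^{n^\delta}$ has ratio $0.956$, whatever the value of $r$.
For $r=n$, none has ratio $0.953$. The bound $0.956$ also holds for MWTP (Theorem~\ref{thm:main}).
\item[2.] No LP relaxation of W$3$SP of size at most $2^{|V|^\delta}$ has ratio $0.92$.
Moreover, any ratio attained for W$3$SP by relaxations of polynomial size is attained at a constant level
of one explicit hierarchy of Sherali--Adams type (Theorem~\ref{thm:sp}).
\end{itemize}
These are statements about linear programs. They are not NP-hardness results, and we do not claim that the constants are optimal.

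The proof has two parts.
The first builds a small instance from a random cubic graph with a proper $3$-edge-coloring, in which one color class supplies the red vertices.
Locally this instance seems to have an almost perfect triangle packing.
A first-moment calculation shows that every true solution loses a constant fraction of the weight, even when incomplete triangles are counted.

The second part is the lifting theorem (Theorem~\ref{thm:lift}).
We hide the small instance at a random place and form a large packing from many random triangles.
Among these we {\em plant} a prescribed packing of the small instance.
We then show that the contribution of any single inequality is, up to a tiny error, a sum of nonnegative local functions of the planted packing.
This plan follows~\cite{CLRS16,KMR17}, and the splitting into dense sets comes from~\cite{GLMWZ16,GPW17}.
The new ingredients are the planting, and a splitting procedure that copes with hidden triangles that share vertices.

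Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:lp} defines LP relaxations.
The two parts of the proof occupy Sections~\ref{sec:gap} and~\ref{sec:lift}.
Section~\ref{sec:end} lists open questions.

\section{Basic definitions}\label{sec:def}

We write $[N]=\{1,\dots,N\}$, and $\one[\cdot]$ for the indicator of a condition.
We identify a triangle with its vertex set.
As in~\cite{GCM26}, a fair triangle is {\em red-dominant} or {\em blue-dominant} according to its majority color.
Counting red vertices shows that a perfect fair-triangle packing has $r-n$ triangles of the first kind and $2n-r$ of the second.

A {\em triple system} $(W,\mc E)$ consists of a finite set $W$ and a set $\mc E$ of $3$-element subsets of $W$.
A {\em packing} is a set $z\subseteq\mc E$ of pairwise disjoint triples.
For $U\subseteq W$, let $z[U]$ be the set of triples of $z$ that meet $U$.
A function on packings is {\em $D$-local} if there is a set $U$ with $|U|\le D$ such that its value at $z$ is determined by $z[U]$.
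For instance, $\one[J\subseteq z]$ is $|J|$-local: put one element of each triple of $J$ in $U$.

\begin{definition}\label{def:pseudo}
A {\em pseudo-packing of degree $D\ge1$} is a real function $\nu$ on packings that vanishes on packings with more than $D$ triples,
and for which the functional $\pE[f]=\sum_z\nu(z)f(z)$ satisfies $\pE[1]=1$ and $\pE[f]\ge0$ for all nonnegative $D$-local $f$.
Its {\em value} for weights $\omega:\mc E\to\mathbb R_{\ge0}$ is $\sum_e\omega(e)\,\pE[\one[e\in z]]$.
\end{definition}

\begin{lemma}\label{lem:pseudo}
{\rm(a)} Every pseudo-packing of degree $D$ satisfies $\sum_z|\nu(z)|\le(2|\mc E|+1)^D$.

{\rm(b)} Let a number $y_J$ be given for every packing $J$ with $|J|\le D$.
Suppose that for each $U$ with $|U|\le D$ there is a random packing $z_U$ of triples meeting $U$,
such that $\Pr[J\subseteq z_U]=y_J$ for every packing $J$ of triples meeting $U$.
Then some pseudo-packing of degree $D$ has $\pE[\one[J\subseteq z]]=y_J$ whenever $y_J$ is given.
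\end{lemma}
\begin{proof}
By M\"obius inversion on the subsets of $\mc E$, the equations $y_J=\sum_{z\supseteq J}\nu(z)$ for all $J$ are equivalent to
\begin{equation}\label{eq:mob}
\nu(z)=\sum_{J\supseteq z}(-1)^{|J\setminus z|}y_J\quad\text{for all }z.
\end{equation}
For (a), the numbers $y_J=\pE[\one[J\subseteq z]]$ lie in $[0,1]$ if $|J|\le D$, and vanish otherwise.
Hence $\sum_z|\nu(z)|\le\sum_{|J|\le D}2^{|J|}\le(2|\mc E|+1)^D$.

For (b), set all remaining $y_J$ to $0$ and define $\nu$ by~\eqref{eq:mob}.
Then $\nu$ is supported on packings with at most $D$ triples.
A function $f$ of $z[U]$ is a linear combination of the functions $\one[J\subseteq z]$, where $J$ is a packing of triples meeting $U$.
Each such $J$ has $|J|\le|U|$. So $\pE[f]=\E[f(z_U)]$ whenever $|U|\le D$.
\end{proof}

For a real random variable $F$, let $\|F\|_p=(\E|F|^p)^{1/p}$.
We use {\em Bonami's inequality}~\cite[Chapter~9]{OD14}:
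if $F$ is a polynomial of degree at most $j$ in independent uniform signs and $p\ge2$, then $\|F\|_p\le(p-1)^{j/2}\|F\|_2$.

\section{Linear programming relaxations of PFTP}\label{sec:lp}

A {\em packing problem} on $V$ has a family of {\em feasible solutions}, each a set of disjoint triangles in $V$,
and a family of {\em admissible} nonnegative weight functions on triangles.
We put $w(\mc T)=\sum_{T\in\mc T}w(T)$, and let $\OPT(w)$ be the maximum of $w(\mc T)$ over the feasible solutions.
In PFTP and MWTP, the admissible functions are those in which $w(T)$ is the sum of the edge weights of $T$.
In W$3$SP, every set of disjoint triangles is feasible and every nonnegative function is admissible.
The following model is the usual one~\cite{CLRS16,BPZ15}.

\begin{definition}\label{def:lp}
An {\em LP relaxation of size $s$} consists of a polyhedron $P$ defined by $s$ linear inequalities and any number of equations,
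a point $x^{\mc T}\in P$ for each feasible solution $\mc T$, and an affine function $f_w$ for each admissible $w$, such that $f_w(x^{\mc T})=w(\mc T)$.
Let $\LP(w)=\sup_{x\in P}f_w(x)$.
The relaxation has {\em ratio} $\alpha$ if $\OPT(w)\ge\alpha\,\LP(w)$ for all admissible $w$.
\end{definition}

All that we need from this definition is the following observation of Yannakakis~\cite{Yan91}.

\begin{observation}\label{obs:farkas}
Let $b_1(\mc T),\dots,b_s(\mc T)\ge0$ be the slacks of the inequalities at $x^{\mc T}$, and let $b_0=1$.
If $\LP(w)\le c$, then Farkas' lemma gives numbers $a_0(w),\dots,a_s(w)\ge0$ with
$c-w(\mc T)=\sum_{i=0}^sa_i(w)b_i(\mc T)$ for every feasible $\mc T$.
\end{observation}

Before turning to lower bounds, we check that small relaxations can exceed the ratio of~\cite{GCM26}.

\begin{theorem}\label{thm:upper}
PFTP has an LP relaxation of size $O(n^3)$ and ratio $\frac38$.
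\end{theorem}
\begin{proof}
Take a variable $x_T\ge0$ for each fair triangle, and write $x_e=\sum_{T\supset e}x_T$ for each edge $e$.
Require $\sum_{T\ni v}x_T=1$ for each vertex $v$, and $\sum_{e\subset S}x_e\le1$ for each monochromatic triple $S$.
The objective is $\sum_ew(e)x_e$.

Let $x$ be feasible. The equations force the blue-dominant triangles to have total mass $2n-r$.
Restricted to the blue edges, $\frac34x$ satisfies Edmonds' degree and odd-set inequalities, and its sum is at most $2n-r$.
The matching polytope stays integral when an integer bound on the number of edges is added~\cite[Chapters~18 and~25]{Sch03}.
So some matching of at most $2n-r$ blue edges has weight at least $\frac34\sum_{e\text{ blue}}w(e)x_e$.
Extend it to exactly $2n-r$ blue edges.
These edges and the $r-n$ unmatched blue vertices form $n$ groups.

For a bichromatic edge $e$, let $y_e$ be half the mass of the blue-dominant triangles containing $e$, plus a quarter of the mass of the red-dominant ones.
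Then $y$ sums to $\frac12$ at each blue vertex and to at most $1$ at each red vertex.
It is therefore a fractional matching in the bipartite multigraph between the red vertices and the groups,
and some integral matching has weight at least $\sum_ew(e)y_e$.
Add the matched red vertices to their groups, and fill all groups to size three with the remaining red vertices.
The result is a perfect fair-triangle packing.

Repeat the construction with the colors exchanged.
Since $\frac12+\frac14=\frac34$, the two packings together weigh at least $\frac34\sum_ew(e)x_e$.
\end{proof}

\section{A gap instance for local relaxations}\label{sec:gap}

Let $h$ be a large even integer.
Let $H$ be the cubic multigraph formed by three independent uniformly random perfect matchings $M_1,M_2,M_3$ on $h$ {\em nodes}.
An event holds {\em with high probability} if its probability tends to $1$ as $h\to\infty$.
Put $g=\lfloor\frac14\log_6h\rfloor$. A node is {\em good} if it lies on no cycle of length at most $2g$, where two parallel edges count as a cycle.

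\begin{notation}\label{not:gap}
Let $W$ be the set of the $\frac32h$ edges of $H$. The elements of $M_1$ are red, and those of $M_2$ and $M_3$ are blue.
The {\em triple of a node} consists of its three edges, and $\mc E$ is the set of triples of good nodes.
Let $G_0$ be the graph on $W$ in which two elements are adjacent if some triple of $\mc E$ contains both.
\end{notation}

Thus a packing of $(W,\mc E)$ is an independent set of good nodes, and $G_0$ has maximum degree at most $4$.
Good nodes lie on no cycle of length $2$ or $3$.
Hence each edge of $G_0$ lies in exactly one triple of $\mc E$, and these triples are the only triangles of $G_0$.

For $\ell\le2g$, the expected number of cycles of length $\ell$ in $H$ is at most $(3h)^\ell(h-2\ell)^{-\ell}\le6^\ell$.
So the expected number of nodes that are not good is $O(\sqrt h\log h)$, and $|\mc E|=(1-o(1))h$ with high probability.

\subsection{An almost perfect pseudo-packing}

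\begin{lemma}\label{lem:local}
There is a constant $\gamma\in(0,1)$ such that, for all large $h$, the system $(W,\mc E)$ has a pseudo-packing of degree $D=4\lfloor h^\gamma\rfloor$
with $\pE[\one[e\in z]]\ge\frac12-10^{-5}$ for every $e\in\mc E$.
\end{lemma}
\begin{proof}
We work in the subgraph of $H$ induced by the good nodes, which has girth greater than $2g$.
Let $\epsilon=10^{-10}$ and $k=8D$. Since $g=\Theta(\log h)$, a sufficiently small $\gamma$ gives
\begin{equation}\label{eq:girth}
k^5g^2(1-\epsilon)^g\le\epsilon .
\end{equation}
For nodes $u,v$ at distance $\ell<g$, put $Q(u,v)=(-1)^\ell(1-\epsilon)^\ell$. For all other pairs, put $Q(u,v)=0$.
We claim that $Q+\epsilon I$ is positive semidefinite on every set $S$ of at most $k$ nodes.

Let $F$ consist of $S$ and the unique shortest paths between the pairs in $S$ at distance less than $g$. It has at most $k^2g$ nodes.
Keep each edge of $F$ independently with probability $1-\epsilon$.
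For $u,v\in S$, put $\Gamma(u,v)=(-1)^\ell$ if their distance is $\ell<g$ and their shortest path is kept, and put $\Gamma(u,v)=0$ otherwise.
Then $\E[\Gamma]$ is the restriction of $Q$ to $S$.

By the girth condition, a path with $g$ edges is determined by its endpoints.
So the probability that some path of $F$ with $g$ edges is kept is at most $k^4g^2(1-\epsilon)^g$.
Suppose that none is kept. Then the kept edges form a forest, all of whose paths are shortest paths with fewer than $g$ edges.
Let $\chi$ be a proper $\pm1$-coloring of this forest.
We have $\Gamma(u,v)=\chi(u)\chi(v)$ within each tree and $\Gamma(u,v)=0$ between trees, so $\Gamma\succeq0$.
In every case $\Gamma\succeq-kI$. The claim now follows from~\eqref{eq:girth}.

Given a set $S$ of at most $2D$ nodes, draw a centered Gaussian vector $\xi$, indexed by $S$ and its neighbors, with covariance $(Q+\epsilon I)/(1+\epsilon)$.
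{\em Select} $u\in S$ if $\xi_u>0$ and $\xi_v\le0$ for all neighbors $v$ of $u$.
The selected nodes are pairwise nonadjacent.
For $J\subseteq S$, the probability $y_J$ that all of $J$ is selected does not depend on $S$.
At most $2D$ triples meet a set of $D$ elements, so Lemma~\ref{lem:pseudo}(b) yields a pseudo-packing of degree $D$.

For adjacent $u$ and $v$, the correlation of $\xi_u$ and $\xi_v$ is $-\frac{1-\epsilon}{1+\epsilon}$. Hence
\[
\Pr[\xi_u>0,\ \xi_v>0]=\frac1{2\pi}\arccos\frac{1-\epsilon}{1+\epsilon}=\frac1\pi\arctan\sqrt\epsilon\le\frac{\sqrt\epsilon}3 .
\]
Each node is therefore selected with probability at least $\frac12-\sqrt\epsilon$.
\end{proof}

\subsection{Bounding the true optimum}

A {\em grouping} is a partition of $W$ into groups of at most three elements.Its {\em weight} is the number of edges of $G_0$ that lie inside groups.
It is {\em balanced} if every group of three elements has exactly one red element.

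\begin{lemma}\label{lem:sound}
With high probability, every grouping has weight at most $0.9558|W|$, and every balanced grouping has weight at most $0.9528|W|$.
\end{lemma}
\begin{proof}
We may assume that each group is connected in $G_0$.
It is then a triangle, a path with two edges, an edge, or a single element.
The weight is $|W|$ minus the number of groups that are not triangles. Call this number the {\em loss}.

{\em Step 1: Encoding a grouping.}
A {\em configuration} of $H$ consists of
\begin{itemize}
\item a set of node-disjoint {\em marked} edges;
\item for each endpoint of a marked edge, a {\em pointer} to one of its other two edges, given as an index in $\{1,2,3\}$;
\item a label $0$ or $1$ for each remaining node.
\end{itemize}
Each node sends a bit along each of its unmarked edges.
A labeled node sends its label. A node with a pointer sends $1$ along the edge it points to, and $0$ along the other.
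The {\em cost} is the number of marked edges plus the number of unmarked edges that receive two equal bits.

We turn a grouping into a configuration whose cost is at most the loss.
Any two pairs within a triple intersect, so a triple of $\mc E$ contains edges of at most one group.
The two edges of a path group lie in different triples, which belong to the two endpoints in $H$ of its middle element.
Mark this middle element, and let the two pointers indicate the ends of the path.
Give a remaining node the label $1$ if its triple is in $\mc E$ and contains an edge of a group, and the label $0$ otherwise.

Say that a good node {\em uses} $x\in W$ if its triple contains an edge of a group incident with $x$.
An unmarked element is used by exactly one of its endpoints, unless it forms a group by itself.
A node sends $1$ along precisely the unmarked elements that it uses, with one exception:
the node of a two-element group also sends $1$ along its third edge.
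So each group with one or two elements accounts for at most one edge with equal bits, and each path group accounts for one marked edge.

For a marked edge in $M_j$, let $\mu_j$ be the number of pairs of pointers that we allow.
In general, $(\mu_1,\mu_2,\mu_3)=(4,4,4)$.
In a balanced grouping, a path with a blue middle element has exactly one red end, so we can take $(\mu_1,\mu_2,\mu_3)=(4,2,2)$.

{\em Step 2: Counting configurations.}
Fix $\lambda\in(0,1)$, and let $Z$ be the sum of $\lambda^{\rm cost}$ over the allowed configurations.
We first show that if $2q$ fixed bits are paired uniformly at random, then
\begin{equation}\label{eq:pair}
\E\big[\lambda^{\text{number of equal pairs}}\big]\le(2q+1)\Big(\frac{1+\lambda}2\Big)^q .
\end{equation}
Let $x$ be the fraction of ones. Draw $2q$ independent bits with mean $x$, and pair them consecutively.
For these bits, the expectation equals $(\lambda+2(1-\lambda)x(1-x))^q\le(\frac{1+\lambda}2)^q$.
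Conditioning on the event that there are exactly $2qx$ ones gives the distribution in~\eqref{eq:pair}.
This event has probability at least $\frac1{2q+1}$, because $2qx$ is the mode of the binomial distribution. This proves~\eqref{eq:pair}.

Now fix $k_j$ pairs of nodes to be marked in $M_j$ for $j=1,2,3$, all disjoint, and put $k=k_1+k_2+k_3$.
There are $2^{h-2k}\prod_j\mu_j^{k_j}$ choices of labels and pointers.
Each choice fixes the bit that every node sends along each of its unmarked edges.
Given that the marked pairs are edges, the remaining parts of $M_1,M_2,M_3$ are independent uniform perfect matchings, so~\eqref{eq:pair} applies to each.
For given $k_1,k_2,k_3$, the probabilities that the marked pairs are edges sum to at most $\prod_j\binom{h/2}{k_j}$. Therefore
\begin{align*}
\E[Z]&\le(h+1)^3\,2^h\prod_{j=1}^3\sum_{k_j}\binom{h/2}{k_j}\Big(\frac{\mu_j\lambda}4\Big)^{k_j}\Big(\frac{1+\lambda}2\Big)^{h/2-k_j}\\
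&=(h+1)^3\bigg(\frac12\prod_{j=1}^3\Big(1+\lambda+\frac{\mu_j\lambda}2\Big)\bigg)^{h/2}.
\end{align*}
A grouping with loss at most $\eta|W|$ forces $Z\ge\lambda^{3\eta h/2}$.
By Markov's inequality, with high probability there is no such grouping, provided that
\[
\sum_{j=1}^3\ln\Big(1+\lambda+\frac{\mu_j\lambda}2\Big)+3\eta\ln\frac1\lambda<\ln2=0.6931\ldots
\]
For general groupings, take $\lambda=\frac1{64}$ and $\eta=0.0442$.
The left side is $3\ln\frac{67}{64}+0.1326\ln64<0.1375+0.5515=0.6890$.
For balanced groupings, take $\lambda=\frac1{48}$ and $\eta=0.0472$.
The left side is $\ln\frac{17}{16}+2\ln\frac{25}{24}+0.1416\ln48<0.0607+0.0817+0.5482=0.6906$.
\end{proof}

For W$3$SP, only complete triples count, and the calculation of Bollob\'as~\cite{Bol81} for independent sets is enough.

\begin{lemma}\label{lem:indep}
With high probability, every packing of $(W,\mc E)$ has at most $0.4595h$ triples.
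\end{lemma}
\begin{proof}
Let $x=0.4595$ and $a=\lceil xh\rceil$. The expected number of independent sets of size $a$ in $H$ is
\[
\binom ha\prod_{i=0}^{a-1}\Big(\frac{h-a-i}{h-1-2i}\Big)^3=e^{(\psi+o(1))h},
\]
where $\psi=-x\ln x+2(1-x)\ln(1-x)-\frac32(1-2x)\ln(1-2x)<-0.002$.
\end{proof}

\section{A lower bound for all small linear programs}\label{sec:lift}

Up to and including Theorem~\ref{thm:lift}, $(W,\mc E)$ is an arbitrary triple system.

\begin{notation}\label{not:lift}
Let $m\ge1000$ and $1\le d\le m$ be integers with $|W|,|\mc E|\le m$, and let $\nu$ be a pseudo-packing of degree $4d$. Set
\[
p=m^2,\qquad K=m^8,\qquad t=m^{65},\qquad N=m^{68}.
\]
A {\em copy} of $e\in\mc E$ is a triangle $\{(u,\tau_u):u\in e\}\subseteq W\times[N]$, where $\tau\in[N]^e$.
A {\em placement} is a vector $\varphi\in[N]^W$.
It maps $u$ to $(u,\varphi_u)$, and thereby maps each triple $e$ to a copy $\varphi(e)$.
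\end{notation}

By Lemma~\ref{lem:pseudo}(a), we have $\sum_z|\nu(z)|\le(2m+1)^{4d}\le m^{5d}$.

\subsection{Planting a packing}

A {\em table} $A$ has, for each $e\in\mc E$, a {\em list} $A_{e,1},\dots,A_{e,t}$ of copies of $e$.
We write $\E_A$ for the expectation over a table with independent uniform entries.
To {\em plant} a copy $\tau$ of $e$ is to overwrite a uniformly random position in the list of $e$ with $\tau$.
The resulting list has density
\[
L_e(\tau)=\frac{N^3}t\,\big|\{i:A_{e,i}=\tau\}\big|
\]
with respect to a uniform list.
For a packing $z$, we write $\E_z$ for the expectation over the following pair $(\varphi,A)$:
draw $\varphi$ and $A$ uniformly and independently, and then plant $\varphi(e)$ for every $e\in z$.

The first lemma says that a bounded function of the table can hardly notice that random copies were planted.

\begin{lemma}\label{lem:table}
Let $b$ be a function from tables to $[0,1]$ with $\E_A[b]=\beta$, and let $J\subseteq\mc E$ have $j$ triples.
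Let $\tau_e$, $e\in J$, be independent uniform copies of these triples. Then
\[
\E_\tau\bigg|\E_A\Big[b(A)\prod_{e\in J}(L_e(\tau_e)-1)\Big]\bigg|\le\beta^{1-1/p}\Big(\frac{4p}t\Big)^{j/2}.
\]
\end{lemma}
\begin{proof}
Let $\sigma(\tau)\in\{-1,1\}$ be the sign of the inner expectation. The left side equals $\E_A[bF]$, where
\[
F(A)=\sum_\tau\sigma(\tau)\prod_{e\in J}\Big(\frac1t\sum_{i=1}^t\one[A_{e,i}=\tau_e]-N^{-3}\Big).
\]
Since $0\le b\le1$, H\"older's inequality gives $\E_A[bF]\le\beta^{1-1/p}\|F\|_p$.

Let $A'$ be an independent uniform table. Then $F=\E_{A'}[F']$, where
\[
F'=t^{-j}\sum_{\mathbf i\in[t]^J}c_{\mathbf i},\qquad
c_{\mathbf i}=\sum_\tau\sigma(\tau)\prod_{e\in J}\big(\one[A_{e,i_e}=\tau_e]-\one[A'_{e,i_e}=\tau_e]\big).
\]
Thus $\|F\|_p\le\|F'\|_p$. Expanding the product shows that $|c_{\mathbf i}|\le2^j$.

Exchange $A_{e,i}$ and $A'_{e,i}$ according to independent uniform signs $\varepsilon_{e,i}$.
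This preserves the distribution of $(A,A')$, and turns $F'$ into $t^{-j}\sum_{\mathbf i}c_{\mathbf i}\prod_{e\in J}\varepsilon_{e,i_e}$.
For fixed $A$ and $A'$, this is a polynomial of degree at most $j$ in the signs, with $2$-norm at most $2^jt^{-j/2}$.
Bonami's inequality gives $\|F'\|_p\le(4p/t)^{j/2}$.
\end{proof}

\subsection{Splitting a set of placements}

A nonempty set $Y$ of placements is {\em dense outside} $U\subseteq W$ if
\begin{equation}\label{eq:dense}
|\{\varphi\in Y:\varphi_I=\alpha\}|\le(K/N)^{|I|}\,|Y|\qquad\text{for all }I\subseteq W\setminus U\text{ and }\alpha\in[N]^I .
\end{equation}

\begin{definition}\label{def:cell}
A {\em cell} $(Y,U,\zeta)$ consists of a set $U\subseteq W$ with $|U|\le3d$, a packing $\zeta$ whose triples are contained in $U$,
and a nonempty set $Y$ of placements that agree on $U$, with $Y$ dense outside $U$.
A packing $z$ {\em fits} the cell if $z[U]=\zeta$.
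\end{definition}

\begin{lemma}\label{lem:split}
For every nonempty set $X$ of placements, there is a set of cells with the following property.
For each packing $z$, the sets $Y$ of the cells that $z$ fits are disjoint subsets of $X$,
and they cover all but at most $m^{-6d}N^{|W|}$ elements of $X$.
\end{lemma}
\begin{proof}
Fix an order on the pairs $(I,\alpha)$.
For each packing $z$, run {\sc Split}$(X,\emptyset,d)$ from Figure~\ref{fig:split}, and collect all the outputs.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.92\textwidth}
Procedure {\sc Split}$(Y,U,j)$, for a fixed packing $z$:
\begin{itemize}
\item[1.] If $j\le0$, discard the elements of $Y$ and return.
\item[2.] While $Y$ is nonempty and not dense outside $U$:
\begin{itemize}
\item[(a)] Take the first pair $(I,\alpha)$ that violates~\eqref{eq:dense}, and remove $Y'=\{\varphi\in Y:\varphi_I=\alpha\}$ from $Y$.
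\item[(b)] Let $U'$ be the union of $U$, $I$, and the triples in $z[I]$.
\item[(c)] Partition $Y'$ by the values on $U'\setminus(U\cup I)$. For each nonempty class $Y''$, call {\sc Split}$(Y'',U',j-|I|)$.
\end{itemize}
\item[3.] If $Y$ is nonempty, output $(Y,U,z[U])$.
\end{itemize}
\end{minipage}}
\end{center}
\caption{Splitting a set of placements into cells.}\label{fig:split}
\end{figure}

A violating set $I$ is nonempty, so the procedure terminates.
In every call, the placements in $Y$ agree on $U$, and $|U|\le3(d-j)$.
Moreover, every triple of $z[U]$ is contained in $U$, because the triples of $z$ are disjoint.
So every output is a cell.

Suppose that $(Y,U,\zeta)$ is output for $z$, and that $z'[U]=\zeta$.
The sets removed in Step~2(a) depend only on the arguments of the call.
Hence the chain of calls leading to this output depends on $z$ only through sets $z[I]$ with $I\subseteq U$.
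For these sets, $z[I]=z'[I]$, so the cell is also output for $z'$.
It follows that the collected cells that a packing fits are exactly those output in its own run.
In particular, their sets $Y$ are disjoint, and they cover the elements of $X$ that this run does not discard.

Put $\theta=m^{-6}$. We show by induction on $j$ that {\sc Split}$(Y,U,j)$ and its descendants discard at most $N^{|W\setminus U|}\theta^j$ elements.
For $j\le0$, this holds since $|Y|\le N^{|W\setminus U|}$.
For $j\ge1$, consider the $i$-th iteration of Step~2, which removes $Y'_i$ from the current set $Y_i$.
It makes at most $N^{|U'|-|U|-|I|}$ calls, each discarding at most $N^{|W|-|U'|}\theta^{j-|I|}$ elements.
The total for this iteration is at most $N^{|W\setminus U|}\theta^j$ times
\[
(N\theta)^{-|I|}=m^{-2|I|}(K/N)^{|I|}\le m^{-2}\,\frac{|Y'_i|}{|Y_i|}.
\]
Since $|Y_{i+1}|=|Y_i|-|Y'_i|$, we have
\[
\sum_i\frac{|Y'_i|}{|Y_i|}\le\sum_{k=1}^{|Y_1|}\frac1k\le1+m\ln N\le m^2 .
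\]
This completes the induction.
\end{proof}

\subsection{The contribution of one inequality}

\begin{lemma}\label{lem:rect}
Let $a$ be a function of the placement and $b$ a function of the table, both with values in $[0,1]$.
Then $\rho(z)=\E_z[a(\varphi)b(A)]$ satisfies $\pE[\rho]\ge-2m^{-d}$.
\end{lemma}
\begin{proof}
The function $a$ is an average of the indicators of its level sets.
So we may assume that it is the indicator of a nonempty set $X$. Take the cells given by Lemma~\ref{lem:split}.

Consider one cell $C=(Y,U,\zeta)$.
For $e\in\zeta$, the copy $\varphi(e)$ is the same for all $\varphi\in Y$.
Average $b$ over the lists of the triples in $\zeta$, with these copies planted.
This gives a function $b_C$ of the other lists, with values in $[0,1]$. Let $\beta=\E_A[b_C]$.
In what follows, $J$ ranges over the packings whose triples avoid $U$. Define
\[
h_J=\E_{\varphi\in Y}\,\E_A\Big[b_C(A)\prod_{e\in J}\big(L_e(\varphi(e))-1\big)\Big],\qquad\text{so that }h_\emptyset=\beta.
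\]
If $z$ fits $C$, then the triples of $z\setminus\zeta$ avoid $U$.
Expanding the density $\prod_{e\in z\setminus\zeta}L_e(\varphi(e))$ gives
\begin{equation}\label{eq:expand}
\E_z[\,b(A)\mid\varphi\in Y\,]=\sum_Jh_J\,\one[J\subseteq z].
\end{equation}
The copies $\varphi(e)$, $e\in J$, involve $3|J|$ distinct coordinates outside $U$.
By~\eqref{eq:dense}, their joint distribution is pointwise at most $K^{3|J|}$ times the uniform one.
Lemma~\ref{lem:table} now gives
\begin{equation}\label{eq:decay}
|h_J|\le\beta^{1-1/p}\big(K^3\sqrt{4p/t}\big)^{|J|}\le\beta^{1-1/p}\,m^{-7|J|}.
\end{equation}
There are at most $m^j$ sets $J$ of size $j$.
We now define a function $q_C$ with $\pE[q_C]\ge0$, which is within $m^{-6d}$ of~\eqref{eq:expand} when $z$ fits $C$, and vanishes otherwise.

{\em Case 1:} $\beta<2^{-p}$.
By~\eqref{eq:decay}, $\sum_J|h_J|\le2^{2-p}\le m^{-6d}$. So we take $q_C=0$.

{\em Case 2:} $\beta\ge2^{-p}$.
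Then $\beta^{1-1/p}\le2\beta$, and~\eqref{eq:decay} gives $\sum_{J\ne\emptyset}|h_J|\le\beta$.
It also gives $\sum_{|J|>d}|h_J|\le m^{-6d}$.
Keeping only the terms of~\eqref{eq:expand} with $|J|\le d$, we take
\[
q_C(z)=\one[z[U]=\zeta]\bigg(\Big(\beta-\sum_{1\le|J|\le d}|h_J|\Big)+\sum_{1\le|J|\le d}\big(|h_J|+h_J\one[J\subseteq z]\big)\bigg).
\]
Since $|U|\le3d$, this is a sum of nonnegative $4d$-local functions. Hence $\pE[q_C]\ge0$.

Finally, let $q=\sum_C|Y|N^{-|W|}q_C$, where $Y$ is the set of placements of $C$.
For each $z$, the uncovered placements contribute at most $m^{-6d}$ to $\rho(z)$, and the sets $Y$ of the cells that $z$ fits are disjoint.
So $|\rho(z)-q(z)|\le2m^{-6d}$.
As $\pE[q]\ge0$ and $\sum_z|\nu(z)|\le m^{5d}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lift}
In the setting of Notation~\ref{not:lift}, let $\nu$ have value $v>0$ for the weights $\omega$.
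Consider a packing problem on $V\supseteq W\times[N]$ such that
\begin{itemize}
\item[{\rm(i)}] every set of at most $N$ disjoint copies of triples is contained in a feasible solution;
\item[{\rm(ii)}] for each placement $\varphi$, an admissible $w_\varphi$ is given with $w_\varphi(\varphi(e))\ge\omega(e)$ for all $e\in\mc E$.
\end{itemize}
If an LP relaxation has size $s$ with $s+|V|^3<\frac12m^{d-1}$, then $\LP(w_\varphi)>(1-\frac2m)v$ for some $\varphi$.
\end{theorem}
\begin{proof}
Suppose that $\LP(w_\varphi)\le c$ for all $\varphi$, where $c=(1-\frac2m)v$.
Let $\mc K(A)$ be the set of entries of the table $A$ that are disjoint from the entries in all other positions.
It has at most $mt\le N$ members. By (i), we can fix a feasible solution $\mc T(A)\supseteq\mc K(A)$.
Put $\omega_\varphi(T)=\omega(e)$ if $T=\varphi(e)$, and $\omega_\varphi(T)=0$ for all other triangles.
Define $\Phi(\varphi,A)=c-\omega_\varphi(\mc K(A))$. Then
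\begin{align*}
\Phi(\varphi,A)={}&\big(c-w_\varphi(\mc T(A))\big)+\sum_Tw_\varphi(T)\,\one[T\in\mc T(A)\setminus\mc K(A)]\\
&+\sum_T\big(w_\varphi(T)-\omega_\varphi(T)\big)\,\one[T\in\mc K(A)].
\end{align*}
By Observation~\ref{obs:farkas} and (ii), $\Phi$ is a sum of at most $s+1+2\binom{|V|}3\le s+|V|^3$ terms,
each the product of a nonnegative function of $\varphi$ and a nonnegative function of $A$.
Every term is at most $\Phi\le c$ everywhere, so it can be written as $c\,a(\varphi)b(A)$ with $a$ and $b$ taking values in $[0,1]$.
By Lemma~\ref{lem:rect}, the function $f(z)=\E_z[\Phi]$ satisfies
\begin{equation}\label{eq:lower}
\pE[f]\ge-2c\,(s+|V|^3)\,m^{-d}>-v/m .
\end{equation}

We next compute $f$.
Fix a copy of $e$ and a position in the list of $e$.
Let $\kappa_e$ be the probability that, in a uniform table, no entry in another position meets this copy.
Then $\kappa_e\ge1-3mt/N\ge1-\frac1m$. There are three cases.
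\begin{itemize}
\item If $e\in z$, the other triples of $z$ are disjoint from $e$, so their lists are irrelevant. Thus $\varphi(e)\in\mc K(A)$ with probability $\kappa_e$.
\item If $z[e]=\emptyset$, this probability is $tN^{-3}\kappa_e$.
\item Otherwise, a planted copy of another triple meets $\varphi(e)$, and the probability is $0$.
\end{itemize}
Consequently,
\[
f(z)=c-\sum_e\omega(e)\kappa_e\big(\one[e\in z]+tN^{-3}\,\one[z[e]=\emptyset]\big).
\]
Both indicators are $3$-local. Hence $\pE[f]\le c-(1-\frac1m)v=-v/m$, which contradicts~\eqref{eq:lower}.
\end{proof}

\subsection{The complete lower bound}

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that the following holds for all sufficiently large $n$ and all integers $r$ with $n\le r\le\frac32n$.
For every LP relaxation of PFTP with $3n$ vertices, $r$ of them red, and size at most $2^{n^\delta}$, there are edge weights $w$ in $\{0,1\}$ with
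\[
\OPT(w)<0.956\,\LP(w),\qquad\text{and}\qquad\OPT(w)<0.953\,\LP(w)\ \text{ if }r=n .
\]
The edges of weight $1$ form a graph of maximum degree at most $4$. The bound $0.956$ also holds for MWTP.
\end{theorem}
\begin{proof}
Let $m=\lfloor n^{1/69}\rfloor$, and let $h$ be the largest even integer with $\frac32h\le m$.
Fix a system $(W,\mc E)$ as in Notation~\ref{not:gap} that has $|\mc E|=(1-o(1))h$ and satisfies the conclusions of Lemmas~\ref{lem:sound} and~\ref{lem:indep}.
Let $\omega(e)=3$ for all $e$, and let $d=\lfloor h^\gamma\rfloor$.
Lemma~\ref{lem:local} gives a pseudo-packing of degree $4d$ and value $v\ge(1-2\cdot10^{-5}-o(1))|W|$.

We have $|W|N\le m^{69}\le n$, and each color has at least $n$ vertices.
So we can identify $W\times[N]$ with a subset of $V$, in such a way that $(u,i)$ has the color of $u$.
All copies of triples are then blue-dominant.
Since $N\le\frac n2\le2n-r$, any set of at most $N$ disjoint copies extends to a perfect fair-triangle packing.
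This is condition (i) of Theorem~\ref{thm:lift}.
For condition (ii), let $w_\varphi$ give weight $1$ to the images under $\varphi$ of the edges of $G_0$, and weight $0$ to all other edges.

Take $\delta=\gamma/70$. For large $n$, we have $2^{n^\delta}+27n^3<\frac12m^{d-1}$.
Theorem~\ref{thm:lift} therefore gives a placement $\varphi$ with $\LP(w_\varphi)>0.9999|W|$.

On the other hand, a partition of $V$ into triangles induces, through $\varphi$, a grouping of $W$ with the same weight.
So $\OPT(w_\varphi)\le0.9558|W|$ by Lemma~\ref{lem:sound}, for both PFTP and MWTP.
If $r=n$, each triangle of a perfect fair-triangle packing has exactly one red vertex.
The induced grouping is then balanced, and $\OPT(w_\varphi)\le0.9528|W|$.
\end{proof}

\begin{theorem}\label{thm:sp}
{\rm(a)} For some constant $\delta>0$ and all sufficiently large $|V|$, no LP relaxation of W$3$SP on $V$ of size at most $2^{|V|^\delta}$ has ratio $0.92$.

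{\rm(b)} Let $k\ge3$ be an integer. Suppose that W$3$SP has LP relaxations of size at most $|V|^k$ and ratio $\alpha$ for all large $|V|$.
Then, in every weighted triple system, the optimum is at least $\alpha$ times the value of any pseudo-packing of degree $276k+8$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:lift} with $w_\varphi=\omega_\varphi$, as defined in its proof.
Then $\OPT(w_\varphi)$ is the optimum of $(W,\mc E,\omega)$.
For (a), use the system and parameters from the proof of Theorem~\ref{thm:main}, with $|V|$ in place of $n$.
Some placement has $\LP(w_\varphi)>0.9999|W|$, whereas Lemma~\ref{lem:indep} gives $\OPT(w_\varphi)\le3\cdot0.4595h=0.919|W|$.

For (b), let the pseudo-packing have value $v>0$. Take $d=69k+2$, a large $m$, and $|V|=m^{69}$.
Then $s+|V|^3\le2m^{69k}<\frac12m^{d-1}$, so the optimum is at least $\alpha(1-\frac2m)v$. Now let $m\to\infty$.
\end{proof}

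By Lemma~\ref{lem:pseudo}(b), every packing gives a pseudo-packing of degree $D$ with the same value.
So Definition~\ref{def:pseudo} describes an LP relaxation of W$3$SP of size $|V|^{O(D)}$.
Part (b) says that the constant levels of this hierarchy are as good as all relaxations of polynomial size.

\section{Concluding remarks}\label{sec:end}

The best ratio that polynomial-size LP relaxations can guarantee for PFTP lies between $\frac38$ and $0.953$, and a wide gap remains.
Theorem~\ref{thm:lift} applies to every triple system.
To lower the bound $0.953$, it therefore suffices to find better gap instances for local relaxations,
provided that their gap survives the addition of vertices with only zero-weight edges.

Three further questions seem natural.
First, does an analogue of Theorem~\ref{thm:lift} hold for semidefinite programs?
Second, does Theorem~\ref{thm:sp}(b) have an exact analogue for PFTP?
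The vertices that we add loosen the limits on the numbers of red-dominant and blue-dominant triangles, so our proof does not give one.
Third, what happens for the metric version of PFTP proposed in~\cite{GCM26}?
Our hard instances have weight $0$ on most edges and violate the triangle inequality.

\end{document}
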